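\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\RR}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\N}{\mathcal N}
\newcommand{\MI}{\mathcal I}
\newcommand{\SNR}{\mathrm{SNR}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\bx}{\mathbf x}
\newcommand{\bz}{\mathbf z}
\newcommand{\bu}{\mathbf u}
\newcommand{\bg}{\mathbf g}
\newcommand{\be}{\mathbf e}
\newcommand{\bb}{\mathbf b}
\newcommand{\bG}{\mathbf G}
\newcommand{\bH}{\mathbf H}
\newcommand{\bI}{\mathbf I}
\newcommand{\bL}{\mathbf L}
\newcommand{\bU}{\mathbf U}
\newcommand{\bW}{\mathbf W}
\newcommand{\bmu}{\boldsymbol\mu}
\newcommand{\bxi}{\boldsymbol\xi}
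\newcommand{\btau}{\boldsymbol\tau}
\newcommand{\bgamma}{\boldsymbol\gamma}
\newcommand{\beps}{\boldsymbol\epsilon}
\newcommand{\bPsi}{\boldsymbol\Psi}
\newcommand{\bSigma}{\boldsymbol\Sigma}

\begin{document}
\title{The Capacity of Class-Specific Feature Selection\\ for Latent Factor Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In class-specific feature selection, each class keeps its own $m$ out of $d$ features and scores an observation on those alone.
Classes can then be learned one at a time without forgetting.
This paper determines what that independence costs, and which features a class should keep, when the classes are random latent factor models.
The logarithm of the number of distinguishable classes has a sharp threshold, given by an explicit formula.
Below it, the accuracy tends to one for a method that learns each class from its own samples and ranks features by $\frac12\log(1+\SNR)$ plus a divergence from the discarded features.
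Above it, the accuracy tends to zero for every choice of subsets and scores, even under joint training with subexponentially many bits per class.
Independent training therefore loses no capacity.
The converse rests on a new Kraft-type inequality for decision lists, which also shows that $4^{w+o(w)}$ rules suffice, and can be necessary, to approximate a decision list of width $w$.
\end{abstract}

\section{Introduction}
A classifier that must accept new classes over time is easiest to maintain when its classes share nothing.
Kansabanik and Barbu \cite{kb} carried this principle into feature selection.
They fit a factor model $\bx=\bmu+\bW\bgamma+\beps$ to each class, keep the features with the largest signal-to-noise ratio (SNR), and compare classes by Mahalanobis distances computed on different subsets.
On ImageNet-1k they report $81.7\%$ accuracy with 200 features per class, against $83.9\%$ with all 1024 and at most $46\%$ for two jointly trained linear selectors.

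Their theory concerns how well the SNR is estimated.
It does not say why a subset chosen without seeing the other classes should separate a class from them.
They end by asking for a criterion that remains modular while accounting for between-class separation.
Behind this lies a more basic question: how much better could one do by choosing all subsets and all scores jointly?

This paper answers both questions for random factor models, measuring performance by the number of classes that can be told apart.
The main difficulty is the upper bound.
The winning score reads only $m$ features, but the fact that it wins depends on all $d$.
The features that a class discards can therefore still help to identify it, and a bound based on the retained features alone is false.

\noindent Our contributions are as follows.
\begin{itemize}
\item The exact capacity of class-specific feature selection, with a strong converse that covers arbitrary score functions and joint training with subexponential storage per class (Theorem \ref{thm:main}).
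\item A modular criterion that attains this capacity from $n$ samples per class, where $n$ need only be large compared with the number of factors (Algorithm \ref{alg}).
\item The consequences for existing designs. SNR ranking is optimal when the classes have common marginals, but not in general. Class-specific subsets can support exponentially more classes than any common subset. Factors shared by all classes contribute nothing (Section \ref{sec:multi}).
\item A Kraft-type inequality (Theorem \ref{thm:kraft}), which gives the optimal exponent for decision list compression (Corollary \ref{cor:dl}).
\end{itemize}

\section{Related Work}
\subsection{Class-Specific Features}
Baggenstoss \cite{bagg} compared classes on different features through likelihood ratios against a common reference.
Replacing the unselected features by a background density, and selecting by a divergence, goes back to Novovi\v{c}ov\'a, Pudil and Kittler \cite{npk}; see also \cite{law,so}.
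Our score has this known form.
What we add is the optimal reference for factor models, and a proof that no other form of score does better.
Class-incremental learning with independent probabilistic PCA models was studied in \cite{wb}.

\subsection{Capacity of Classification}
Counting distinguishable random classes is the approach of identification theory \cite{willems}.
Westover and O'Sullivan \cite{wo} and Tuncel \cite{tuncel} limit the number of bits kept about each pattern, but not the coordinates that each score may read.
Nokleby, Rodrigues and Calderbank \cite{nrc} bound the capacity of random low-rank Gaussian classes, with rank proportional to the dimension and one linear feature map for all classes.
Recent work treats rare and weak useful features \cite{mk} and classification from binary hyperplane decisions \cite{papa}.
We know of no earlier capacity theorem for subsets that depend on the class.

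\subsection{Decision Lists}
Gopalan, Meka and Reingold \cite{gmr} approximated any width-$w$ DNF by $(w\log(1/\varepsilon))^{O(w)}$ terms, and noted that majority requires $4^{w-o(w)}$.
Lovett, Wu and Zhang \cite{lwz} obtained $(2+\frac1w\log\frac1\varepsilon)^{O(w)}$ for decision lists, which is optimal up to the constant in the exponent.
An exact capacity requires that constant, in a setting with noise.

\section{A Separation-Adjusted SNR for Feature Selection}
\subsection{Notations}
Vectors and matrices are bold, and $\bx_S$ is the restriction of $\bx$ to the coordinates in $S$.
We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_*$ for the nuclear norm.
$D(\cdot\|\cdot)$ is the Kullback--Leibler divergence and $\MI(\cdot\,;\cdot)$ is mutual information.
Logarithms are natural, and a distribution is identified with its density.

\subsection{Random Latent Factor Classes}
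Within a class, each feature has a \emph{type} $\tau=(\mu,a,\sigma)$, consisting of its mean, signal amplitude and noise level.
Types lie in $\mathcal T=[-M,M]\times[0,M]\times[1/M,M]$ for a fixed $M\ge1$.
There are $C$ classes, and we make the following assumptions.
\begin{itemize}
\item[(\textbf{A1})] Independently for each class and each feature $i$, the type $\tau_i$ is drawn from a prior $\pi_i$ on $\mathcal T$, and an independent direction $\bu_i$ is drawn uniformly from the unit sphere of $\RR^r$. The $i$-th row of $\bW$ is $a_i\bu_i^T$, and $\bPsi=\mathrm{diag}(\sigma_i^2)$.
\item[(\textbf{A2})] Observations of a class are independent copies of $\bx=\bmu+\bW\bgamma+\beps$, with independent $\bgamma\sim\N(\mathbf 0,\bI_r)$ and $\beps\sim\N(\mathbf 0,\bPsi)$. Each class has $n$ training samples, and the test observation comes from a uniformly chosen class.
\item[(\textbf{A3})] $d\to\infty$ and $\log^2d\le r=o(d)$.
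\end{itemize}
The priors are arbitrary, and they may depend on $d$, as may $C$, $m$ and $n$.
The ratio $\SNR_i=a_i^2/\sigma_i^2$ is the criterion of \cite{kb}.

\begin{definition}
A \emph{class-specific classifier} with budget $m$ gives each class $j$ a set $S_j$ of at most $m$ features and a measurable score $s_j:\RR^{S_j}\to\RR$.
It is correct when the true class has the strictly largest score.
It is \emph{$B$-coupled} if $(S_j,s_j)$ is a function of $j$, the parameters and samples of class $j$, an independent shared random seed, and a message of $B$ bits for class $j$.
The message may depend arbitrarily on all the classes.
The classifier is \emph{modular} if $B=0$.
\end{definition}

Any jointly trained model with $B$ bits of parameters per class is $B$-coupled, since the parameters can serve as the message.
Accuracy is averaged over all the randomness.

\subsection{The Criterion}
A feature of type $\tau$ has marginal law $N_\tau=\N(\mu,a^2+\sigma^2)$.
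Let $\mathcal Q$ be the set of mixtures of these laws over $\tau\in\mathcal T$.
For a reference $Q\in\mathcal Q$, define
\begin{equation}\label{eq:J}
J_Q(\tau)=\tfrac12\log\Big(1+\frac{a^2}{\sigma^2}\Big)+D(N_\tau\|Q).
\end{equation}
The first term measures latent structure, and the second measures separation from the reference.
Let $P_i=\int N_\tau\,d\pi_i(\tau)$ be the population law of feature $i$, and let $I_i=\EE J_{P_i}(\tau_i)$.
The capacity will be
\begin{equation}\label{eq:K}
K(m)=\sum_{i=1}^dI_i\;-\inf_{Q_1,\dots,Q_d\in\mathcal Q}\ \EE\min_{|S|=m}\sum_{i\notin S}J_{Q_i}(\tau_i).
\end{equation}
Fix references $Q_1,\dots,Q_d$ that attain the infimum to within $1$.
They depend only on the priors and on $m$, so they are chosen before any class arrives.

\begin{algorithm}[ht]
\caption{Learning One Class}\label{alg}
\KwIn{$n$ samples of the class, rank $r$, budget $m$, references $Q_1,\dots,Q_d$}
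Compute the sample mean $\hat\bmu$, the unbiased sample covariance $\hat\bSigma$, and its best rank-$r$ approximation $\hat\bL$\;
Let $\hat\tau_i$ be the projection of $\big(\hat\mu_i,\ \hat\bL_{ii}^{1/2},\ (\hat\bSigma_{ii}-\hat\bL_{ii})^{1/2}\big)$ onto $\mathcal T$, with last coordinate $\hat\sigma_i$\;
Let $S$ contain the $m$ features with the largest $J_{Q_i}(\hat\tau_i)$\;
Let $\hat p_S$ be the marginal on $S$ of $\N(\hat\bmu,\hat\bL+\hat\bPsi)$, where $\hat\bPsi=\mathrm{diag}(\hat\sigma_i^2)$\;
\KwOut{$S$ and the score $s(\bx)=\log\hat p_S(\bx_S)-\sum_{i\in S}\log Q_i(x_i)$}
\end{algorithm}

The score is $-\frac12$ times the Mahalanobis distance on $S$, corrected by a class constant and $m$ univariate terms.

\section{Theoretical Analysis}
All proofs are in the Supplementary Material.

\subsection{The Capacity Theorem}
\begin{theorem}[\textbf{Capacity of Class-Specific Feature Selection}]\label{thm:main}
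Assume (\textbf{A1})--(\textbf{A3}) and fix $\delta>0$.
\begin{itemize}
\item[(a)] If $\log C\le K(m)-\delta d$ and $n/r\to\infty$, the accuracy of the modular classifier of Algorithm \ref{alg} tends to one.
\item[(b)] If $\log C\ge K(m)+\delta d$ and $\log(1+B)=o(d)$, the accuracy of every $B$-coupled class-specific classifier with budget $m$ tends to zero.
\end{itemize}
\end{theorem}

\noindent\textbf{The cost of modularity.}
Part (b) allows exact knowledge of the class parameters.
It also allows each score to be any jointly trained model of subexponential size.
None of this raises the threshold above that of Algorithm \ref{alg}, which sees one class at a time and can use $n\ll d$ samples.

\noindent\textbf{The choice of reference.}
Given the selection rule, the best $Q_i$ is the law of feature $i$ among the classes that \emph{discard} it; see \eqref{eq:comp}.
This differs from the population law $P_i$, and the difference matters.
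Suppose that every feature has $a=0$, $\sigma=1$ and $\mu=\pm1$ with equal probability, so that all $I_i$ equal some $I>0$.
With $m=d/2$, the retained features carry information $dI/2$.
Yet the choice $Q_i=\N(-1,1)$ gives $K(m)=dI-O(\sqrt d)$.
Each class keeps its positive features, and discarding a feature implies that it is negative.
Half of the features give the full capacity.

\subsection{A Kraft-Type Inequality}
The following inequality bounds what can be implied in this way.
Let $\pi=\prod_i\pi_i$ now denote a product law on strings $\bb\in\prod_{i=1}^d\mathcal B_i$ over finite alphabets.
A \emph{term} $t$ prescribes the values of $\bb$ on a set $S_t$.
Given a finite ordered list of terms, the \emph{cell} $\Gamma_t$ is the set of strings whose first satisfied term is $t$.

\begin{theorem}[\textbf{Kraft-Type Inequality for Decision Lists}]\label{thm:kraft}
Let $\alpha\ge1$ and $\lambda>0$.
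Let $R_i$ be probability measures, and let $f_{i,b},\bar f_{i,b}\in L^\alpha(R_i)$ be nonnegative for $b\in\mathcal B_i$.
For any list of terms, put
\[
F_t(y_1,\dots,y_d)=\sum_{\bb\in\Gamma_t}\pi(\bb)\prod_{i\in S_t}f_{i,b_i}(y_i)\prod_{i\notin S_t}\bar f_{i,b_i}(y_i).
\]
Then $\sum_t\lambda^{|S_t|}\|F_t\|_{L^\alpha(\otimes_iR_i)}\le\prod_{i=1}^d\kappa_i$, where
\[
\kappa_i=\max_{\Theta\subseteq\mathcal B_i}\Big\{\Big\|\sum_{b\in\Theta}\pi_i(b)\bar f_{i,b}\Big\|_\alpha+\lambda\sum_{b\notin\Theta}\pi_i(b)\|f_{i,b}\|_\alpha\Big\}.
\]
\end{theorem}

\begin{corollary}[\textbf{Sharp Decision List Compression}]\label{cor:dl}
For a decision list on uniformly random bits and any $0<\beta<1$,
\begin{equation}\label{eq:kraftbits}
\sum_t\pi(\Gamma_t)^{1-\beta}\,(2^{1-\beta}-1)^{|S_t|}\le1.
\end{equation}
If all $|S_t|\le w$ and $2^{-w}\le\varepsilon\le\frac12$, then all but $2^{2w+O(\sqrt{w\log(1/\varepsilon)})}$ rules can be deleted while changing the output with probability at most $\varepsilon$.
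Some lists of width $w$ need $2^{2w-O(\sqrt w)}$ rules even for $\varepsilon=\frac12$.
\end{corollary}

\noindent\textbf{From scores to lists.}
Scores do not form a decision list, because their order depends on the noise and on the latent vector.
The proof of Theorem \ref{thm:main}(b) first replaces the competing classes by a threshold that is nearly independent of the true class.
It then finds one fixed order that agrees with the random order of the scores often enough (Lemma \ref{lem:order}).
Theorem \ref{thm:kraft} is applied to that order.

\section{Multi-class Classification}\label{sec:multi}
We now compare Algorithm \ref{alg} with other designs, under (\textbf{A1})--(\textbf{A3}).

\begin{corollary}[\textbf{Optimality of SNR Ranking}]\label{cor:snr}
Suppose that each feature has the same mean and variance in all classes.
Then $Q_i=P_i$ is optimal and
\[
K(m)=\EE\max_{|S|=m}\sum_{i\in S}\tfrac12\log(1+\SNR_i).
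\]
Theorem \ref{thm:main}(a) also holds when Step 3 ranks the features by estimated SNR.
\end{corollary}

\begin{proposition}[\textbf{Common Subsets and Unlimited Coupling}]\label{prop:common}
Let $K_0(m)$ be the sum of the $m$ largest $I_i$, and fix $\delta>0$.
\begin{itemize}
\item[(a)] If $\log C\ge K_0(m)+\delta d$, every classifier that reads one common set of $m$ features has vanishing accuracy, however it is trained.
\item[(b)] If all $\pi_i$ equal a fixed prior that is not a point mass, and $m/d$ stays away from $0$ and $1$, then $\liminf\,(K(m)-K_0(m))/d>0$.
\item[(c)] If $\log C\ge K(m)+\log\binom dm+\delta d$, every class-specific classifier has vanishing accuracy, with no restriction on the coupling.
\end{itemize}
\end{proposition}

\noindent\textbf{When SNR ranking fails.}
Let $m=d/2$.
Give the first $m$ features a deterministic type with a small SNR $\eta>0$, and give the others the two-point prior used above.
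Ranking by the true SNR selects the first $m$ features for every class.
By Proposition \ref{prop:common}(a) applied to those features, the resulting threshold is at most $m\eta/2$, whereas $K(m)\ge mI$.
The second term of \eqref{eq:J} therefore cannot be omitted.

\noindent\textbf{Shared latent structure.}
Another concern raised in \cite{kb} is that factors common to all classes inflate the SNR without separating anything.
Such factors can be removed at no cost in capacity, so only the class-specific loadings should enter \eqref{eq:J}.

\begin{corollary}[\textbf{Shared Factors}]\label{cor:shared}
Add $\bH\bgamma_0$ to the test observation, where $\bH$ is a known $d\times r_0$ matrix with $r_0=o(d)$ and $\bgamma_0$ is any independent random vector.
Then Theorem \ref{thm:main}(b) remains true.
If each class knows its own parameters and $\log C\le K(m)-\delta d$, a modular classifier with budget $m$ has accuracy tending to one.
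\end{corollary}

\section{Conclusion}
For random latent factor classes, selecting features one class at a time achieves the same capacity as joint training of subexponential size.
The criterion that achieves it is $\frac12\log(1+\SNR)$ plus a divergence from the discarded features.

The result has limits.
It is accurate to first order in $d$, assumes independent classes with isotropic loading directions, and uses the priors to set the references.
It does not cover bounded rank or rank proportional to $d$, and it makes no claim for the uncorrected Mahalanobis score.
With exponentially many bits per class, we have only located the threshold between $K(m)$ and $K(m)+\log\binom dm$.
The criterion has not been tested on real data.

\begin{thebibliography}{99}
\bibitem{kb} R. Kansabanik and A. Barbu, ``Feature selection for latent factor models,'' arXiv:2412.10128; conference version in \emph{CVPR}, 2025.
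\bibitem{bagg} P. M. Baggenstoss, ``Class-specific feature sets in classification,'' \emph{IEEE Trans. Signal Process.}, vol. 47, 1999.
\bibitem{npk} J. Novovi\v{c}ov\'a, P. Pudil and J. Kittler, ``Divergence based feature selection for multimodal class densities,'' \emph{IEEE TPAMI}, vol. 18, 1996.
\bibitem{law} M. Law, M. Figueiredo and A. Jain, ``Simultaneous feature selection and clustering using mixture models,'' \emph{IEEE TPAMI}, vol. 26, 2004.
\bibitem{so} N. A. Schmid and J. A. O'Sullivan, ``Thresholding method for dimensionality reduction in recognition systems,'' \emph{IEEE Trans. Inf. Theory}, vol. 47, 2001.
\bibitem{wb} B. Wang and A. Barbu, ``Scalable learning with incremental probabilistic PCA,'' in \emph{IEEE Big Data}, 2022.
\bibitem{willems} F. Willems, T. Kalker, J. Goseling and J.-P. Linnartz, ``On the capacity of a biometrical identification system,'' in \emph{ISIT}, 2003.
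\bibitem{wo} M. B. Westover and J. A. O'Sullivan, ``Achievable rates for pattern recognition,'' \emph{IEEE Trans. Inf. Theory}, vol. 54, 2008.
\bibitem{tuncel} E. Tuncel, ``Capacity/storage tradeoff in high-dimensional identification systems,'' \emph{IEEE Trans. Inf. Theory}, vol. 55, 2009.
\bibitem{nrc} M. Nokleby, M. Rodrigues and R. Calderbank, ``Discrimination on the Grassmann manifold: Fundamental limits of subspace classifiers,'' \emph{IEEE Trans. Inf. Theory}, vol. 61, 2015.
\bibitem{mk} G. Moryoussef and A. Kipnis, ``Multiclass classification with rare useful features: Fundamental limits and the optimality of diversity pursuit higher criticism thresholding,'' arXiv:2611.02255.
\bibitem{papa} I. Papageorgiou, S. Nomula, A. Ganesh, S. Jaggi and P. Parag, ``Fundamental limits of distributed multiclass classification from simple binary decisions,'' arXiv:2607.19334.
\bibitem{gmr} P. Gopalan, R. Meka and O. Reingold, ``DNF sparsification and a faster deterministic counting algorithm,'' \emph{Comput. Complexity}, vol. 22, 2013.
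\bibitem{lwz} S. Lovett, K. Wu and J. Zhang, ``Decision list compression by mild random restrictions,'' \emph{J. ACM}, vol. 68, 2021.
\bibitem{kl} V. Koltchinskii and K. Lounici, ``Concentration inequalities and moment bounds for sample covariance operators,'' \emph{Bernoulli}, vol. 23, 2017.
\bibitem{tal} M. Talagrand, ``Concentration of measure and isoperimetric inequalities in product spaces,'' \emph{Publ. Math. IH\'ES}, vol. 81, 1995.
\bibitem{fan} K. Fan, ``Minimax theorems,'' \emph{Proc. Natl. Acad. Sci.}, vol. 39, 1953.
\bibitem{fs} J. Fox and B. Sudakov, ``Dependent random choice,'' \emph{Random Struct. Algorithms}, vol. 38, 2011.
\bibitem{sey} P. D. Seymour, ``Packing directed circuits fractionally,'' \emph{Combinatorica}, vol. 15, 1995.
\bibitem{ari} S. Arimoto, ``On the converse to the coding theorem for discrete memoryless channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 19, 1973.
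\bibitem{ab} H. Avron and C. Boutsidis, ``Faster subset selection for matrices and applications,'' \emph{SIAM J. Matrix Anal. Appl.}, vol. 34, 2013.
\end{thebibliography}

\section{Supplementary}
\subsection{Preliminaries}
Let $c$ be the test label, $\bx$ the test observation and $\bgamma$ its latent vector.
Parameters without a class index belong to class $c$.
Write $\bL=\bW\bW^T$, $\bSigma=\bL+\bPsi$, $p=\N(\bmu,\bSigma)$ and $\bar P=\prod_iP_i$.

Uniformly over $Q\in\mathcal Q$, we have $|\log Q(x)|=O(1+x^2)$ and $|(\log Q)'(x)|=O(1+|x|)$.
With $h(\tau)=\frac12\log(2\pi e\sigma^2)$,
\begin{equation}\label{eq:cross}
-\EE_{x\sim N_\tau}\log Q(x)=h(\tau)+J_Q(\tau).
\end{equation}
Hence the functions $J_Q$ are uniformly Lipschitz on $\mathcal T$, and $0\le J_Q\le J_{\max}$ for a constant $J_{\max}$.
If $\pi_i(\Theta)>0$, let $Q_{i,\Theta}$ be the mixture of $N_\tau$ under $\pi_i(\cdot\mid\Theta)$.
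Integrating \eqref{eq:cross} gives
\begin{equation}\label{eq:comp}
\int_\Theta J_Q\,d\pi_i=\int_\Theta J_{Q_{i,\Theta}}\,d\pi_i+\pi_i(\Theta)\,D(Q_{i,\Theta}\|Q).
\end{equation}
We also use the standard consequence of data processing that, for any event $E$,
\begin{equation}\label{eq:transfer}
\PP(E)\log\frac1{\PP'(E)}\le D(\PP\|\PP')+\log2.
\end{equation}

Represent $\bu_i=\bg_i/\|\bg_i\|$, where $\bg_i^T$ are the rows of a standard Gaussian matrix $\bG$.
Put $\be=\bgamma/\|\bgamma\|$ and $\bxi=\bG\be$, so that $\bxi$ is standard Gaussian and independent of the types.
Partition $\mathcal T$ into $O(\log^3d)$ boxes of diameter $O(1/\log d)$, and let $b_i$ be the box containing $\tau_i$.
We write $\pi=\prod_i\pi_i$ for the law of $\bb$ and ignore boxes of probability zero.
Let $V_{i,b}(\cdot\mid z)$ be the mixture of $\N(\mu+az,\sigma^2)$ under $\pi_i(\cdot\mid b)$.

\begin{lemma}[\textbf{Product Approximation}]\label{lem:prod}
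Obtain $\PP'$ from the true law $\PP$ by keeping all other variables and drawing independently $x_i\sim V_{i,b_i}(\cdot\mid\xi_i)$.
Then $D(\PP\|\PP')=O(d/\log^2d)$, and $\bx\sim\bar P$ under $\PP'$.
\end{lemma}
\begin{proof}
Under $\PP$, the $x_i$ are conditionally independent with laws $\N(\mu_i+a_i\bu_i^T\bgamma,\sigma_i^2)$.
By convexity, the divergence of this law from $V_{i,b_i}(\cdot\mid\xi_i)$ is
$O\big((\bu_i^T\bgamma-\xi_i)^2+(1+\xi_i^2)/\log^2d\big)$.
Now $\bu_i^T\bgamma-\xi_i=(\bu_i^T\be)(\|\bgamma\|-\|\bg_i\|)$.
The two factors are independent, with second moments $1/r$ and at most $2$.
Summing over $i$ proves the bound.
The last claim holds because the pairs $(b_i,\xi_i)$ are independent.
\end{proof}

\begin{lemma}[\textbf{Likelihood Expansion}]\label{lem:lik}
With probability tending to one, $\|\bSigma\|=O(d/r)$.
For any fixed $Q_i\in\mathcal Q$ and any set $S$ chosen independently of the test latent vector and noise,
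\[
\log p_S(\bx_S)=-\sum_{i\in S}h(\tau_i)+o_P(d),\qquad
\sum_{i\in S}\log Q_i(x_i)=-\sum_{i\in S}\big(h(\tau_i)+J_{Q_i}(\tau_i)\big)+o_P(d).
\]
\end{lemma}
\begin{proof}
With probability tending to one, $\|\bG\|\le3\sqrt d$ and $\min_i\|\bg_i\|^2\ge r/2$.
This bounds $\|\bSigma\|$.
Next, $\log\det\bSigma_S-\sum_{i\in S}\log\sigma_i^2=\log\det(\bI_r+\bW_S^T\bPsi_S^{-1}\bW_S)$ lies between $0$ and $r\log(1+M^4d/r)=o(d)$.
The quadratic form in $\log p_S$ is $\chi^2_{|S|}$, which gives the first expansion.
In the second, the conditional mean is given by \eqref{eq:cross}.
By the Gaussian Poincar\'e inequality, the conditional variance is $O(\|\bSigma\|d)=o(d^2)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}(a)}
\noindent\textbf{Estimation.}
For Gaussian samples, \cite{kl} gives $\EE\|\hat\bSigma-\bSigma\|=O\big(\sqrt{\|\bSigma\|\tr\bSigma/n}+\tr\bSigma/n\big)$.
Since $\tr\bSigma=O(d)$ and $n/r\to\infty$, we get
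\[
\|\hat\bL-\bL\|\le2\|\hat\bSigma-\bL\|\le2\|\hat\bSigma-\bSigma\|+2M^2=o_P(d/r).
\]
The difference has rank at most $2r$, so $\|\hat\bL-\bL\|_*=o_P(d)$, and hence $\sum_i|\hat\bL_{ii}-\bL_{ii}|=o_P(d)$.
Also $\sum_i|\hat\bSigma_{ii}-\bSigma_{ii}|=O_P(d/\sqrt n)$ and $\|\hat\bmu-\bmu\|^2=O_P(d/n)$.
By the inequality $|\sqrt x-\sqrt y|\le\sqrt{|x-y|}$ and Cauchy--Schwarz,
\[
\sum_i\|\hat\tau_i-\tau_i\|=o_P(d),\qquad \|\hat\bL+\hat\bPsi-\bSigma\|_*=o_P(d).
\]
Both covariance matrices are at least $M^{-2}\bI$.
The Gaussian divergence formula and concavity of $\log\det$ then give
\[
D(p_S\|\hat p_S)\le D(p\|\hat p)\le M^2\|\hat\bL+\hat\bPsi-\bSigma\|_*+M^2\|\hat\bmu-\bmu\|^2=o_P(d).
\]
The conditional mean of $|\log(p_S/\hat p_S)|$ is at most $D(p_S\|\hat p_S)+1$.
Thus $\log\hat p_S(\bx_S)=\log p_S(\bx_S)+o_P(d)$.
Since the $J_{Q_i}$ are Lipschitz, the selected set minimizes $\sum_{i\notin S}J_{Q_i}(\tau_i)$ up to $o_P(d)$.

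\noindent\textbf{The true class.}
For each class $j$, the function $\tilde p_j(\bx)=e^{s_j(\bx)}\prod_{i=1}^dQ_i(x_i)$ is a probability density on $\RR^d$.
Comparing scores is the same as comparing these densities.
By Lemma \ref{lem:lik},
\[
\log\frac{\tilde p_c(\bx)}{\bar P(\bx)}=\sum_{i=1}^dJ_{P_i}(\tau_i)-\min_{|S|=m}\sum_{i\notin S}J_{Q_i}(\tau_i)+o_P(d)=K(m)+o_P(d).
\]
The last step holds because both sums have bounded differences in the independent types.

\noindent\textbf{The other classes.}
Let $\tilde p=\EE\tilde p_j$, which is a fixed density.
The other classes are independent of $\bx$.
By Markov's inequality, $\max_{j\ne c}\tilde p_j(\bx)\le Ce^{\delta d/4}\tilde p(\bx)$ with probability tending to one.
The set $\{\tilde p>e^{\delta d/8}\bar P\}$ has $\bar P$-measure at most $e^{-\delta d/8}$.
By Lemma \ref{lem:prod} and \eqref{eq:transfer}, $\bx$ avoids it with probability tending to one.
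Combining these bounds,
\begin{equation}\label{eq:margin}
\PP\Big(s_c(\bx)-\max_{j\ne c}s_j(\bx)\ge\delta d/2\Big)\to1.
\end{equation}
This proves (a). \qed

\subsection{Proofs of Theorem \ref{thm:kraft} and Corollary \ref{cor:dl}}
\begin{proof}[Proof of Theorem \ref{thm:kraft}]
We use induction on $d$, comparing the sections of the list with a coarser list, in the manner of \cite{tal}.
For $d=0$, at most one cell is nonempty and the sum is at most $1$.

Let $\kappa'=\prod_{i\ge2}\kappa_i$.
Let $\mathcal L_*$ be the sublist of terms that do not use coordinate $1$.
For $b\in\mathcal B_1$, let $\mathcal L_b$ be the sublist of terms that either do not use coordinate $1$ or prescribe $b$ there.
Regard these as lists on coordinates $2,\dots,d$.
Let $\chi_t^*$ and $\chi_t^b$ be the summands of term $t$ in the inequality for $\mathcal L_*$ and $\mathcal L_b$.
By induction,
\[
\sum_{t\in\mathcal L_*}\chi_t^*\le\kappa',\qquad\sum_{t\in\mathcal L_b}\chi_t^b\le\kappa'.
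\]
Deleting terms enlarges the remaining cells, so $0\le\chi_t^b\le\chi_t^*$ for $t\in\mathcal L_*$.

Put $e_b=\lambda\pi_1(b)\|f_{1,b}\|_\alpha$.
A term that prescribes $b$ in coordinate $1$ contributes exactly $e_b\chi_t^b$ to the original sum.
Together, these terms contribute at most $\sum_be_b(\kappa'-\sum_{t\in\mathcal L_*}\chi_t^b)$.
By Minkowski's inequality at fixed $y_1$, a term $t\in\mathcal L_*$ contributes at most $\|\sum_b\pi_1(b)\chi_t^b\bar f_{1,b}\|_\alpha$.
The total is therefore at most
\[
\kappa'\sum_be_b+\sum_{t\in\mathcal L_*}\Big(\Big\|\sum_b\pi_1(b)\chi_t^b\bar f_{1,b}\Big\|_\alpha-\sum_be_b\chi_t^b\Big).
\]
The bracket is convex in $(\chi_t^b)_b\in[0,\chi_t^*]^{\mathcal B_1}$, so it is largest at a vertex.
By the definition of $\kappa_1$, its value at any vertex is at most $\chi_t^*(\kappa_1-\sum_be_b)$.
Taking $\Theta=\emptyset$ shows that $\kappa_1\ge\sum_be_b$.
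The total is thus at most $\kappa'\sum_be_b+\kappa'(\kappa_1-\sum_be_b)=\kappa'\kappa_1$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:dl}]
Take $R_i$ uniform on $\{0,1\}$, $f_{i,b}=\bar f_{i,b}=2\cdot\mathbf 1_{\{b\}}$, $\alpha=1/(1-\beta)$ and $\lambda=2^{1-\beta}-1$.
Then $F_t=\mathbf 1_{\Gamma_t}$ and $\kappa_i=\max\{1,\,2^{\beta-1}(1+\lambda),\,2^\beta\lambda\}=1$.
This gives \eqref{eq:kraftbits}.

Let $\theta=(\varepsilon\lambda^w)^{1/\beta}$.
By \eqref{eq:kraftbits}, the cells of probability below $\theta$ have total probability at most $\theta^\beta\lambda^{-w}=\varepsilon$.
Deleting their rules, except for a default rule, changes the output only on those cells and leaves at most $1+1/\theta$ rules.
For $\beta\le\frac12$ we have $\log_2(1/\lambda)=2\beta+O(\beta^2)$.
Choosing $\beta=\frac12\sqrt{\log_2(1/\varepsilon)/w}$ gives the upper bound.

For the lower bound, take $d=5w$.
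List the rules ``all bits in $S$ equal one'' for $|S|=w$, in order of $\max S$, each with a distinct output.
The first satisfied rule records the positions of the first $w$ ones, and its cell has probability $2^{-\max S}$.
By Chebyshev's inequality, the $w$-th one lies within $3\sqrt w$ of position $2w$ with probability at least $3/4$.
A list that agrees on half of the inputs therefore needs at least $2^{2w-3\sqrt w-2}$ outputs.
\end{proof}

\subsection{Two Lemmas for the Converse}
Define $\varphi_i(\nu)=\inf_{Q\in\mathcal Q}\EE\min\{\nu,J_Q(\tau_i)\}$.

\begin{lemma}[\textbf{Dual Form of the Capacity}]\label{lem:dual}
There is $\nu\in[0,J_{\max}]$ such that $\nu m+\sum_i(I_i-\varphi_i(\nu))\le K(m)+o(d)$.
\end{lemma}
\begin{proof}
For numbers $J_i\in[0,J_{\max}]$,
\[
\min_{|S|=m}\sum_{i\notin S}J_i=\max_{0\le\nu\le J_{\max}}\Phi(\nu),\qquad\Phi(\nu)=\sum_i\min\{\nu,J_i\}-\nu m.
\]
Take $J_i=J_{Q_i}(\tau_i)$, where the $Q_i$ are now drawn independently from finitely supported laws on $\mathcal Q$.
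Then $\EE\Phi(\nu)$ is affine in this tuple of laws, and it is continuous and concave in $\nu$ on a compact interval.
By the minimax theorem \cite{fan}, the laws can be chosen so that
\[
\max_\nu\EE\Phi(\nu)\le\max_\nu\Big\{\sum_i\varphi_i(\nu)-\nu m\Big\}+1.
\]
The function $\Phi$ is $d$-Lipschitz and has variance $O(d)$ at each $\nu$.
Approximating on a grid gives $\EE\max_\nu\Phi\le\max_\nu\EE\Phi+o(d)$.
Some realization of the $Q_i$ does at least as well as the average, and we use it in \eqref{eq:K}.
\end{proof}

The next proof combines dependent random choice \cite{fs} with a region-growing argument of the kind used by Seymour \cite{sey}.

\begin{lemma}[\textbf{A Fixed Order for Random Scores}]\label{lem:order}
Let $\mathcal V$ have at most $N=\exp(O(d\log\log d))$ elements, with nonnegative weights $\omega(v)$ of total at most $1$.
Let $Y_v$ be real random variables and $E_v$ events on a common probability space.
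Suppose that $\sum_v\omega(v)\PP(E_v)\ge\varepsilon=\exp(-O(d/\log^2d))$.
Then there are a subset $\mathcal V'$ of weight $e^{-o(d)}$, a total order on it, and $\eta=e^{-o(d)}$ such that
\[
\PP\big(E_v\cap E_{v'}\cap\{Y_{v'}\ge Y_v\}\big)\ge\eta\quad\text{whenever }v'\succeq v\text{ in }\mathcal V'.
\]
\end{lemma}
\begin{proof}
We may assume $N\ge2$. Set
\[
L=\lceil\log^{4/3}d\rceil,\quad\ell=\lceil\log^{5/3}d\rceil,\quad\eta=\frac{\varepsilon}{2L(4LN^{2L})^{1/\ell}},\quad\zeta=\frac{\log(4\log2N)}{L}.
\]
Then $\zeta\to0$, and $\eta$, $\varepsilon^\ell$ and $(2N)^{-\zeta}$ are all $e^{-o(d)}$.
Draw an arc $v\to v'$, allowing loops, whenever the desired inequality fails for $(v,v')$.
It suffices to find an acyclic set of weight $e^{-o(d)}$ and to order it so that all arcs point downward.

\emph{Removing short cycles.}
The values $Y_v$ cannot strictly decrease all the way around a cycle.
So for a directed cycle of length at most $2L$, the intersection of its events $E_v$ has probability less than $2L\eta$.
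Sample $\ell$ independent points of the probability space, and keep $v$ if all of them lie in $E_v$.
By Jensen's inequality, the expected weight kept is at least $\varepsilon^\ell$.
The probability of keeping some cycle of length at most $2L$ is at most $2LN^{2L}(2L\eta)^\ell=\varepsilon^\ell/2$.
Hence some set of weight $\omega_0\ge\varepsilon^\ell/2$ has no such cycle.

\emph{Removing long cycles.}
Delete from this set the vertices of weight below $\omega_0/(2N)$, which loses at most half of its weight.
Rescale the weights by $2N/\omega_0$, so that each is at least $1$ and their total is at most $2N$.
We claim that every subset of weight $\Omega$ contains an acyclic set of weight at least $\Omega^{1-\zeta}$.
This retains a fraction at least $(2N)^{-\zeta}$, and so proves the lemma.

The claim is clear for one vertex.
Otherwise, take a lightest vertex and work in the induced subgraph.
Its out-ball and in-ball of radius $L$ meet only in that vertex, so one of them has weight at most $3\Omega/4$.
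In that direction, let $y_k\Omega$ be the weight of the ball of radius $k$.
Then $y_0\ge1/(2N)$ and $y_L\le3/4$.
Some $k<L$ has $y_{k+1}\le y_k^{1-\zeta}$, since otherwise
\[
\log(1/y_L)<(1-\zeta)^L\log2N\le\tfrac14<\log\tfrac43.
\]
Between the ball of radius $k$ and the complement of the ball of radius $k+1$, arcs run in only one direction.
Apply induction to these two parts.
The union of the resulting sets is acyclic, and its weight is at least
\[
(y_k\Omega)^{1-\zeta}+((1-y_{k+1})\Omega)^{1-\zeta}\ge\big(y_{k+1}+1-y_{k+1}\big)\Omega^{1-\zeta}=\Omega^{1-\zeta}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}(b)}
Suppose that the accuracy is at least $a_0>0$ along a subsequence.
Taking $Q_i=P_i$ in \eqref{eq:K} shows that $K(m)\ge0$, so $C\ge e^{\delta d}$.

\noindent\textbf{Step 1: A threshold that is nearly independent of the true class.}
Let $k=\lfloor C/(2B+2)\rfloor$, so that $\log k\ge K(m)+\delta d-o(d)$.
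Let $\mathcal C_0$ be a uniformly random set of $k$ classes other than $c$.
Let $Z$ consist of the seed, the set $\mathcal C_0$, and the parameters, samples and messages of the classes in $\mathcal C_0$.
Then $Z$ determines the function $T=\max_{j\in\mathcal C_0}s_j$, and $\PP(s_c(\bx)>T(\bx))\ge a_0$.
On the other hand, $c$ is uniform in $\mathcal C_0\cup\{c\}$ given that set and the trained classifier.
So for each \emph{fixed} $\bx'\in\RR^d$,
\begin{equation}\label{eq:exch}
\PP\big(s_c(\bx')>T(\bx')\big)\le1/k.
\end{equation}
Given the part of $Z$ other than the messages, the $C-k$ remaining classes are independent and follow the prior.
The messages have at most $kB$ bits in total, and $c$ is uniform among the remaining classes.
Therefore
\begin{equation}\label{eq:info}
\MI(\btau,\bG;Z)\le kB/(C-k)\le1.
\end{equation}

\noindent\textbf{Step 2: Decoupling the latent signal.}
Write $S=S_c$ and $v=(\bb,S)$.
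There are $\exp(O(d\log\log d))$ possible values of $v$.
By \eqref{eq:info} and the independence of $\btau$ and $\bG$, we have $\MI(\bG;Z,v)\le1+d\log2$.
For any orthonormal basis $\be_1,\dots,\be_r$, the vectors $\bG\be_l$ are independent, so
$\sum_l\MI(\bG\be_l;Z,v)\le\MI(\bG;Z,v)$.
The direction $\be$ is uniform and independent of $(\bG,Z,v)$.
Averaging over bases gives
\[
\MI(\bxi;Z,v)\le\MI(\bG\be;Z,v\mid\be)=O(d/r).
\]
Define a law $\PP^\circ$ of $(Z,v,\bxi,\bx)$ as follows.
The pair $(Z,v)$ has its true law, $\bxi$ is an independent standard Gaussian vector, and independently $x_i\sim V_{i,b_i}(\cdot\mid\xi_i)$.
By the chain rule and Lemma \ref{lem:prod}, on these variables,
\begin{equation}\label{eq:circ}
D(\PP\|\PP^\circ)\le\MI(\bxi;Z,v)+D(\PP\|\PP')=O(d/\log^2d).
\end{equation}

\noindent\textbf{Step 3: Acceptance regions.}
Let $\rho=e^{-d/\log d}$.
The objects defined in this step depend on $Z$, which we omit from the notation.
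Put
\[
q_v(\bz,\bx')=\sup\big\{y:\ \PP(s_c(\bx')\ge y\mid Z,v,\bxi_S=\bz_S)\ge\rho\big\}.
\]
This quantile depends on its arguments only through $\bz_S$ and $\bx'_S$.
Conditionally, $s_c(\bx')\ge q_v$ has probability at least $\rho$, and $s_c(\bx')>q_v$ has probability at most $\rho$.
Under $\PP'$, the vector $\bx_S$ is independent of the function $s_c$ given $(Z,v,\bxi_S)$.
Hence $\PP'(s_c(\bx)>q_v(\bxi,\bx))\le\rho$.
By Lemma \ref{lem:prod} and \eqref{eq:transfer}, the same event has $\PP$-probability $o(1)$.

Let $\psi_v$ be the density of $\bxi_S$ given $(Z,v)$ with respect to the standard Gaussian law.
It exists because the mutual information is finite, and $\PP(\psi_v(\bxi_S)<1/d)\le1/d$.
Define
\[
A_v=\{(\bz,\bx'):\ q_v(\bz,\bx')>T(\bx'),\ \psi_v(\bz_S)\ge1/d\}.
\]
We have shown that $\PP((\bxi,\bx)\in A_v)\ge a_0-o(1)$.
Let $R=\otimes_iR_i$, where $R_i=\N(0,1)\otimes P_i$.
By the definitions of $\psi_v$ and $q_v$, and then \eqref{eq:exch},
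\[
\EE R(A_v)\le d\int\PP\big(q_v(\bxi,\bx')>T(\bx')\big)\,d\bar P(\bx')
\le\frac d\rho\int\PP\big(s_c(\bx')>T(\bx')\big)\,d\bar P(\bx')\le\frac d{\rho k}.
\]
Call $v=(\bb,S)$ \emph{regular} if
\begin{equation}\label{eq:regular}
R(A_v)\le\frac{d^2}{\rho k}\quad\text{and}\quad\PP(\bb\mid Z)\le\pi(\bb)/\rho.
\end{equation}
The first condition fails with probability at most $1/d$.
The second fails with probability at most $\rho$ when $\bb$ and $Z$ are made independent.
By \eqref{eq:info} and \eqref{eq:transfer}, it fails with probability $o(1)$ under $\PP$.
Applying \eqref{eq:transfer} once more, with \eqref{eq:circ}, gives
\[
\PP^\circ\big(v\text{ is regular and }(\bxi,\bx)\in A_v\big)\ge\exp(-O(d/\log^2d)).
\]
From now on, fix a value of $Z$ for which this bound holds conditionally.

\noindent\textbf{Step 4: A decision list.}
On a new probability space, draw a standard Gaussian $\bxi$.
Given $\bxi$, draw independent $x_{i,b}\sim V_{i,b}(\cdot\mid\xi_i)$ for all features $i$ and boxes $b$.
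Put $\bx^{\bb}=(x_{i,b_i})_i$.
Apply Lemma \ref{lem:order} to the regular $v=(\bb,S)$, with
\[
\omega(v)=\PP(v\mid Z),\qquad Y_v=q_v(\bxi,\bx^{\bb}),\qquad E_v=\{(\bxi,\bx^{\bb})\in A_v\}.
\]
List the resulting set $\mathcal V'$ in decreasing order.
Regard each $v'=(\bb',S')$ as the term that prescribes $\bb'_{S'}$ on $S'$.

Let $v=(\bb,S)\in\mathcal V'$.
The string $\bb$ satisfies the term of $v$, so it lies in the cell of some $v'=(\bb',S')\succeq v$.
Then $\bx^{\bb}$ and $\bx^{\bb'}$ agree on $S'$.
On the event $E_v\cap E_{v'}\cap\{Y_{v'}\ge Y_v\}$, we therefore have
\[
q_{v'}(\bxi,\bx^{\bb})=Y_{v'}\ge Y_v>T(\bx^{\bb}),\qquad\psi_{v'}(\bxi_{S'})\ge1/d.
\]
Thus $(\bxi,\bx^{\bb})\in A_{v'}$ with probability at least $\eta$.
By \eqref{eq:regular}, the strings $\bb$ that occur in $\mathcal V'$ have total $\pi$-probability at least $\rho\,\omega(\mathcal V')$.

In Theorem \ref{thm:kraft}, take
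\[
f_{i,b}(z,x)=\frac{V_{i,b}(x\mid z)}{P_i(x)},\qquad\bar f_{i,b}(z,x)=\frac{Q_{i,b}(x)}{P_i(x)},
\]
where $Q_{i,b}=\EE V_{i,b}(\cdot\mid\xi_i)$ is the mixture of $N_\tau$ over the box $b$.
The set $A_{v'}$ does not constrain $z_i$ for $i\notin S'$, so those coordinates can be integrated out.
We obtain
\begin{equation}\label{eq:lower}
e^{-o(d)}=\eta\rho\,\omega(\mathcal V')\le\sum_{v'\in\mathcal V'}\int_{A_{v'}}F_{v'}\,dR.
\end{equation}

\noindent\textbf{Step 5: Applying the Kraft-type inequality.}
Take $\nu$ from Lemma \ref{lem:dual} and a small fixed $\beta>0$.
Set $\alpha=1/(1-\beta)$ and $\lambda=e^{-\beta\nu}$.
We use H\"older's inequality, as in Arimoto's converse \cite{ari}.
Together with \eqref{eq:regular}, Theorem \ref{thm:kraft} and $|S'|\le m$, it turns \eqref{eq:lower} into
\begin{equation}\label{eq:holder}
e^{-o(d)}\le\Big(\frac{d^2}{\rho k}\Big)^{\beta}e^{\beta\nu m}\prod_i\kappa_i.
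\end{equation}

It remains to bound $\kappa_i$.
Let $g$ be some $f_{i,b}$, or a convex combination of the $\bar f_{i,b}$.
Then $g$ is a density with respect to $R_i$, we have $|\log g|=O(1+z^2+x^2)$, and $(z,x)$ is uniformly sub-Gaussian under $gR_i$.
Taylor expansion of $\int g\cdot g^{\alpha-1}dR_i$ gives
\[
\|g\|_\alpha=1+\beta\int g\log g\,dR_i+O(\beta^2),
\]
where the constant and the allowed range of $\beta$ depend only on $M$.
For each type, $\EE_zD(\N(\mu+az,\sigma^2)\|P_i)=J_{P_i}(\tau)$.
By convexity, $\int f_{i,b}\log f_{i,b}\,dR_i\le\EE[J_{P_i}(\tau_i)\mid b]$.
With $\Theta$ ranging over unions of boxes, it follows that
\begin{align*}
\kappa_i&\le1+\beta\max_\Theta\Big\{\pi_i(\Theta)D(Q_{i,\Theta}\|P_i)+\int_{\Theta^c}(J_{P_i}-\nu)\,d\pi_i\Big\}+O(\beta^2)\\
&=1+\beta\max_\Theta\Big\{I_i-\int_\Theta J_{Q_{i,\Theta}}\,d\pi_i-\nu\,\pi_i(\Theta^c)\Big\}+O(\beta^2)\\
&\le1+\beta\big(I_i-\varphi_i(\nu)\big)+O(\beta^2),
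\end{align*}
where the equality is \eqref{eq:comp}.
Substituting into \eqref{eq:holder} and using Lemma \ref{lem:dual},
\[
\log k\le K(m)+O(\beta d)+o(d).
\]
For $\beta$ small in terms of $\delta$ and $M$, this contradicts Step 1. \qed

\subsection{Proofs for Section \ref{sec:multi}}
\begin{proof}[Proof of Corollary \ref{cor:snr}]
Here $N_{\tau_i}=P_i$ almost surely, so $J_Q(\tau_i)\ge J_{P_i}(\tau_i)=\frac12\log(1+\SNR_i)$ for every $Q$.
This gives the formula.
The function $\frac12\log(1+a^2/\sigma^2)$ is Lipschitz on $\mathcal T$.
Ranking by its estimate therefore minimizes the discarded sum up to $o_P(d)$, which is all that the proof of Theorem \ref{thm:main}(a) uses.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:common}]
For (a) and (c), pad the sets to size $m$.
Let $\iota=\log p_{S}(\bx_S)-\log\bar P_S(\bx_S)$, where $S$ is the set used by the true class.
By Lemma \ref{lem:lik}, $\iota=\sum_{i\in S}J_{P_i}(\tau_i)+o_P(d)$.
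Among the classes that use a given $S$, a correct decision requires $\bx_S$ to lie in a region belonging to the true class, and these regions are disjoint.
If at most $N_0$ different sets are in use, changing measure to $\bar P$ bounds the accuracy by
\[
\PP(\iota>y)+N_0e^y/C\qquad\text{for every }y.
\]
In (a), $N_0=1$ and $\MI(S;\btau)\le d\log2/C\to0$.
By Pinsker's inequality and the law of large numbers, $\iota\le K_0(m)+o_P(d)$.
In (c), $N_0=\binom dm$, and taking $Q_i=P_i$ in \eqref{eq:K} shows that $\iota\le K(m)+o_P(d)$.
In each case, take $y$ larger than this bound by $\delta d/2$.

For (b), drop the feature index, so that $K_0(m)=mI$.
If $J_P$ is not almost surely constant, take all $Q_i=P$.
The expected sum of the $m$ largest values of $J_P$ then exceeds $mI$ by a positive multiple of $d$.
If $J_P$ is constant, then $N_\tau$ is not almost surely equal to $P$, since otherwise the prior would be a point mass.
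Hence $Q_\Theta\ne P$ for some $\Theta$ of positive probability.
On the first $d_0=\min\{m,d-m\}$ features, use the reference $Q_\Theta$ and discard the features with types in $\Theta$.
On the others, use $P$ and discard enough to reach $d-m$ in total.
By \eqref{eq:comp}, $K(m)\ge mI+d_0\,\pi(\Theta)D(Q_\Theta\|P)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:shared}]
For the converse, include $\bgamma_0$ in the seed.
Each score can then add $\bH\bgamma_0$ to its own coordinates, which reduces the problem to Theorem \ref{thm:main}(b).

For achievability, we may assume that $\bH$ has rank $r_0\ge1$.
Let $\bU$ be an orthonormal basis of its range, and let $m_0=r_0+\lceil\sqrt{r_0d}\,\rceil=o(d)$.
By \cite{ab}, there is a set $S_0$ of $m_0$ rows such that $\bU_{S_0}$ has full column rank and
\[
\|\bU_{S_0}^+\|_F^2\le r_0\,\frac{d-r_0+1}{m_0-r_0+1}=o(d).
\]
Since $K(0)=0$ and $K$ is $J_{\max}$-Lipschitz, the hypothesis forces $m>m_0$ for large $d$, and $K(m-m_0)=K(m)-o(d)$.
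Let every class read $S_0$, and run Algorithm \ref{alg} with the true parameters and budget $m-m_0$.

From the observation $\bx'=\bx+\bH\bgamma_0$, form $\hat\bx=\bx'-\bU\bU_{S_0}^+(\bx'-\EE\bx)_{S_0}$, where the mean is taken over the prior as well.
The shared factors cancel, so $\hat\bx-\bx=-\bU\bU_{S_0}^+(\bx-\EE\bx)_{S_0}$.
Under the prior, the coordinates of $\bx$ are uncorrelated and have bounded variances.
Hence $\EE\|\hat\bx-\bx\|^2=o(d)$.
The gradient of every score at a point $\bz$ has norm $O(\sqrt d+\|\bz\|)$, uniformly over the classes.
Evaluating the scores at $\hat\bx$ therefore changes all of them by $o_P(d)$, which the margin \eqref{eq:margin} absorbs.
Each class reads only $S_0$ and its own $m-m_0$ features.
\end{proof}

\end{document}
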